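# A Bandwidth/Latency Lower Bound for Exact Complex Householder QR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel QR algorithms often return the Q-factor as a product of Householder reflections. We show that, for complex matrices, this format has a communication cost of its own. Consider any algorithm that computes the Hermitian reflections of every full-rank $m\times n$ matrix exactly, using field operations, conjugations, square roots, and sign tests. Suppose each processor starts with at most a small constant fraction of the top $n$ rows. If the algorithm moves $W$ words in $S$ messages along critical paths, then $(W+n\log N)\,S=\Omega(n^2)$, where $N$ bounds $n$, the processor count, and the total operation count. For this output, and up to the term $n\log N$, this proves the tradeoff conjectured by Ballard, Demmel, Grigori, Jacquelin, and Knight. A systolic algorithm attains the bound on square matrices, and the bound fails if the elementary factors may be non-Hermitian.

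## 1 Introduction

A QR decomposition writes an $m\times n$ matrix, $m\ge n$, as a unitary matrix times an upper triangular one. The unitary factor is seldom formed. Following Householder [Hou58], it is kept as a product of $n$ reflections, so that $n$ vectors describe it completely. We call the result a *Householder QR decomposition*.

The communication of a parallel algorithm is measured by its bandwidth cost $W$ and its latency cost $S$, the numbers of words and of messages along critical paths. Ballard, Demmel, Grigori, Jacquelin, and Knight [BDGJK18] compute Householder QR decompositions of complex matrices with $WS=O(n^2(\log P)^2)$, for a range of processor counts $P$. Their algorithm, 3D-CAQR-EG, can exchange one cost for the other, and they conjecture that $WS=\Omega(n^2)$ is necessary. They use reflections for compatibility with existing software, and note that other compact representations would give their algorithm the same costs.

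We ask whether the representation is equally immaterial to the *problem*. Does insisting on reflections force communication that would otherwise be avoidable? It does, and it forces the conjectured tradeoff.

**Theorem 1.** *Suppose an algorithm in the exact-arithmetic model of Section 3 computes a Householder QR decomposition, with Hermitian reflections, of every complex $m\times n$ matrix of rank $n$. Suppose no processor initially owns more than $2^{-14}n^2$ entries of the top $n$ rows. Let the positive integers $W,S$ bound its bandwidth and latency costs, and let $N\ge2$ bound $n$, $P$, and its total number of operations. Then*

$$(W+n\log N)\cdot S=\Omega(n^2),$$

*with an absolute implied constant. The same holds if only the Householder vectors, or only the diagonal of the R-factor, are returned. It also holds in the BSP model, with $S$ counting supersteps.*

Thus $WS=\Omega(n^2)$ unless $S=\Omega(n/\log N)$. In particular, at each bandwidth cost in its stated range, 3D-CAQR-EG has optimal latency up to a factor $O((\log P)^2)$, even among algorithms allowed $N=2^{\sqrt n}$ (Section 8.1).

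Theorem 1 assumes nothing about the dependence graph or numerical stability of the algorithm, and it rests on no unproved hypothesis. The algorithm may use fast matrix multiplication, determinant formulas, recomputation, and square roots unrelated to the output.

The proof uses Galois theory. The phases of complex reflections form a tower of nested square roots. We construct matrices for which a large advance up this tower in one round requires a single processor to know a certain intermediate value, up to finitely many possibilities. That processor then also knows the values belonging to other choices of the recent square roots. Following these back in time, we find that it either received words quickly or began with too much of the input.

Standard techniques show that the bound is sharp and that the word "Hermitian" is essential.

**Theorem 2.** *In the same model, the following costs are attainable for complex matrices of rank $n$.*

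*(a) For $m=n$ and $1\le k\le n$, a Householder QR decomposition can be computed on $k^2$ processors, each starting with one block of a $k\times k$ block partition, with these asymptotic costs:*

| # operations | # words | # messages |
|:-:|:-:|:-:|
| $n^3/k^2$ | $n^2/k$ | $k$ |

*(b) If the $n$ elementary unitary factors need not be Hermitian, a QR decomposition can be computed on $m^{O(1)}$ processors, each starting with at most one entry, with $N=m^{O(1)}$ and $W,S=O((\log m)^3)$.*

Part (a) matches Theorem 1 to a constant factor for $2^8\le k\le n/\log n$. For square matrices, polynomial $N$, and one entry per processor, the smallest possible product $WS$ is therefore polylogarithmic in one format and $\Omega(n^2/(\log n)^2)$ in the other, since we may take $W\ge S$.

Sections 2 and 3 fix the problem and the machine model. Section 4 gives two algebraic tools, and Section 5 constructs the hard matrices. We prove Theorem 2 in Section 6 and Theorem 1 in Section 7. Section 8 covers related work and limitations.

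## 2 Householder Representation

### 2.1 Preliminaries

Let $\mathbf V$ be $m\times n$ and unit lower trapezoidal, with columns $\mathbf v_j$. Let $\mathbf T$ be $n\times n$, upper triangular, and nonsingular. The matrix $\mathbf Q=\mathbf I-\mathbf V\mathbf T\mathbf V^H$ is unitary exactly when

$$\mathbf T^{-1}+\mathbf T^{-H}=\mathbf V^H\mathbf V. \tag{1}$$

In that case $\mathbf Q=\mathbf H_1\cdots\mathbf H_n$, where $\mathbf H_j=\mathbf I-\mathbf T_{jj}\mathbf v_j\mathbf v_j^H$ (see [Pug92]).

By (1), $\mathbf V$ determines $\mathbf T^{-1}$ except for the imaginary parts of its diagonal. A QR decomposition $(\mathbf V,\mathbf T,\mathbf R)$ of $\mathbf A$ is a *Householder QR decomposition* if these vanish. Equivalently, $\mathbf T_{jj}=2/\|\mathbf v_j\|^2$, so that each $\mathbf H_j$ is a Hermitian reflection. We impose no sign convention on the reflections.

The formula in [BDGJK18, Section 2.3] for recovering $\mathbf T$ from $\mathbf V$ presupposes this condition. The output of 3D-CAQR-EG satisfies it, because its base case produces a real diagonal and its inductive cases preserve the diagonal.

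### 2.2 Reflections as Elimination

On orthonormal columns, Householder's method reduces to Gaussian elimination with modified pivots. This is the idea behind Householder reconstruction [BDG+15]. We need a version with arbitrary signs.

> **Algorithm 1.** Input: a $\nu\times\nu$ matrix $\mathbf X$ and signs $\sigma\in\{\pm1\}^\nu$. For $j=1,\dots,\nu$:
>
> 1. Let $x_j$ be the current $(j,j)$ entry.
> 2. Put $r_j=\sigma_j|x_j|$, $\;s_j=x_j/r_j$, and $u_j=x_j+s_j=s_j(1+r_j)$.
> 3. From the trailing submatrix subtract the product of the current column $j$ and row $j$, divided by $u_j$.

**Lemma 1.** *Suppose the first $\nu$ columns of $\mathbf A$ are orthonormal, with top $\nu\times\nu$ block $\mathbf X$, and Algorithm 1 does not divide by zero for any $\sigma$. Then for every Householder QR decomposition of $\mathbf A$ there is a $\sigma$ such that*

$$\mathbf R_{jj}=-s_j,\qquad 2/\|\mathbf v_j\|^2=1+r_j\qquad(1\le j\le\nu).$$

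*Proof.* Let $\mathbf a$ be the first column. Since $\mathbf H_2,\dots,\mathbf H_n$ fix $\mathbf e_1$, we have $\mathbf H_1\mathbf a=\mathbf R_{11}\mathbf e_1$ and $|\mathbf R_{11}|=1$. Since $\mathbf H_1$ is Hermitian, $\mathbf a^H\mathbf H_1\mathbf a=\bar x_1\mathbf R_{11}$ is real. Hence $\mathbf R_{11}=-s_1$ for one choice of $\sigma_1$, and $\mathbf v_1=(\mathbf a+s_1\mathbf e_1)/u_1$.

From $\|\mathbf a+s_1\mathbf e_1\|^2=2(1+r_1)$ we get $2/\|\mathbf v_1\|^2=1+r_1$. For $\mathbf y\perp\mathbf a$ it follows that $\mathbf H_1\mathbf y=\mathbf y-y_1\mathbf v_1$. Columns $2,\dots,\nu$ are therefore updated as in Algorithm 1. They remain orthonormal, and their first entries become zero. Delete the first row and column and repeat. ∎

## 3 Computation Model

We use the model of [BDGJK18]. There are $P$ processors with unlimited memory, which exchange asynchronous point-to-point messages. A word is a complex number. The operations, all exact, are $+,-,\times,\div$, conjugation, and square roots of nonnegative reals.

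An execution is a DAG of operations, sends, and receives. Its edges join consecutive tasks of a processor, and each send to its receive. Costs $W$ and $S$ mean that every path in every execution has at most $S$ sends and receives, of total length at most $W$.

We also allow arbitrary complex constants, and sign tests on real words, which count as operations. For given $m$ and $n$, an algorithm has a fixed input distribution, possibly with replication. It has finitely many possible executions, among which the outcomes of the tests select. Each output entry may be left on any processor. Logarithms are binary.

The following lemma lets us work with synchronous rounds.

**Lemma 2.** *Put $t_*=2S+1$ and $h=\lceil W/S\rceil$. The operations and received words of any execution can be assigned to rounds $1,\dots,t_*$ so that:*

*(a) each processor receives at most $h$ words per round;*

*(b) each received word is a constant, an input entry, or the result of an operation in an earlier round;*

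*(c) an operation in round $t$ uses only constants, its processor's input entries, and words that this processor has received or computed by round $t$.*

*Proof.* Give a receive of $w$ words the weight $\lfloor w/h\rfloor+1$, and all other tasks the weight zero. Define the round of a task as one plus the largest weight of a path ending with it. This is at most $1+S+W/h\le t_*$.

If a receive of weight $\omega$ has round $t$, then the matching send and the receiver's previous task have rounds at most $t-\omega$. Spread its words over rounds $t-\omega+1,\dots,t$, at most $h$ to a round. These intervals are disjoint for different receives of one processor, and (a)–(c) follow. ∎

In BSP, give the weight $\lfloor w/h\rfloor+1$ to a superstep in which each processor receives at most $w$ words. The same conclusion follows, with $W$ the sum of these $w$. Communication enters our lower bound only through Lemma 2.

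## 4 Trees and Degrees

Let $G_\ell$ be the automorphism group of the complete rooted binary tree of depth $\ell$. It has order $2^{2^\ell-1}$ and is a Sylow 2-subgroup of the symmetric group on the leaves. Its commutator subgroup lies in $G_{\ell-1}\times G_{\ell-1}$ and contains every pair $(g,g^{-1})$. By induction, its derived length $\operatorname{dl}(G_\ell)$ is $\ell$.

Call a subgroup *full at a vertex* if its stabilizer of that vertex induces every automorphism of the subtree below.

**Lemma 3.** *Let $H$ be a subgroup of $G_\ell$, and let $D,\lambda$ be nonnegative integers.*

*(a) If $H$ has index at most $2^D$, then among any $D+1$ vertices of equal depth there is one at which $H$ is full. Consequently $\operatorname{dl}(H)\ge\ell-\lceil\log(D+1)\rceil$.*

*(b) If every orbit of $H$ on the leaves has size at most $2^\lambda$, then $\operatorname{dl}(H)\le\lambda$.*

*Proof.* (a) Let $\Pi\le G_\ell$ be the direct product of the automorphism groups of the $D+1$ subtrees. Then $[\Pi:H\cap\Pi]\le2^D$. If $H\cap\Pi$ projected onto none of the factors, this index would be at least $2^{D+1}$. For the consequence, use the vertices of depth $\lceil\log(D+1)\rceil$. If that depth exceeds $\ell$, there is nothing to prove.

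(b) On each orbit, $H$ induces a 2-group of permutations of at most $2^\lambda$ points, which embeds in $G_\lambda$. So $H$ embeds in a power of $G_\lambda$. ∎

A *straight-line program* starts from indeterminates. Each step applies a field operation or a square root to earlier values or complex constants. The indeterminates count as values. We write $B^{\rm alg}$ for the algebraic closure of a field $B$.

**Lemma 4.** *Let $\Phi$ be the field generated over $\mathbb C$ by the values of a straight-line program with $D$ steps.*

*(a) If $\Xi$ is a transcendence basis of $\Phi/\mathbb C$ consisting of values, then $[\Phi:\mathbb C(\Xi)]\le2^D$.*

*(b) Let $B$ be generated over $\mathbb C$ by some of the values, and let the value $z$ be transcendental over $B$. Then every finite extension $E$ of $\mathbb C(z)$ inside $\Phi B^{\rm alg}$ has degree at most $2^D$.*

*Proof.* (a) Suppose there are $d$ indeterminates. The polynomial relations among the values define an irreducible variety $\mathcal V\subseteq\mathbb C^{d+D}$, of dimension $d$ and with function field $\Phi$.

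Each step gives one equation of degree at most two. Where no divisor vanishes, these $D$ equations have finitely many solutions for each choice of the first $d$ coordinates. Hence $\mathcal V$ is an irreducible component of their zero set. By Bézout's inequality [Hei83], the degrees of the components sum to at most the product of the degrees of the equations, so $\deg\mathcal V\le2^D$.

A general fiber of the projection to the coordinates $\Xi$ is a linear section of $\mathcal V$ with $[\Phi:\mathbb C(\Xi)]$ points. This number is at most $\deg\mathcal V$.

(b) Choose $\Xi$ to contain $z$ and a transcendence basis of $B$. Put $\Lambda=\mathbb C(\Xi\setminus\{z\})^{\rm alg}$, which contains $B^{\rm alg}$. Since $z$ is transcendental over $\Lambda$, and polynomials irreducible over $\mathbb C$ stay irreducible over $\Lambda$,

$$[E:\mathbb C(z)]=[E\Lambda:\Lambda(z)]\le[\Phi\Lambda:\Lambda(z)]\le2^D.\qquad∎$$

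## 5 Hard Matrices

### 5.1 Construction

Fix $b\ge3$ and $k\ge1$ with $\nu=2kb\le n/2$, and put $\eta=1/(2\nu)$. Split the indices $1,\dots,\nu$ into $k$ *stages* of $2b$ consecutive indices. The first $b$ indices of a stage are *data indices*, and the last of these is its *port*. The other $b$ form its *chain*.

Define a $\nu\times\nu$ matrix $\mathbf X$ as follows.

- On the data indices, $\mathbf X$ equals a variable $kb\times kb$ matrix $\mathbf Z$ with entries of modulus less than $\eta$.
- On each chain, $\mathbf X$ is tridiagonal, with off-diagonal entries $\eta$. Its diagonal entries are constants $\kappa_j$, with $|\kappa_j|<\eta$, to be chosen in Lemma 5.
- If $j$ is a port, then $\mathbf X_{j,j+1}=\eta$, and row $j+1$ repeats row $j$ in all data columns.
- All other entries are zero.

Since $\|\mathbf X\|_2\le1/2$, there is a Cholesky factorization $\mathbf I-\mathbf X^H\mathbf X=\mathbf Y^H\mathbf Y$. Our $m\times n$ input is

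$$\mathbf A=\begin{bmatrix}\mathbf X&\mathbf I_\nu&\mathbf 0\\ \mathbf Y&\mathbf 0&\mathbf 0\\ \mathbf 0&\mathbf 0&\mathbf I_{n-2\nu}\\ \mathbf 0&\mathbf 0&\mathbf 0\end{bmatrix}.\tag{2}$$

It has rank $n$, its first $\nu$ columns are orthonormal, and it is zero below row $n$.

Now run Algorithm 1 on $\mathbf X$. After $e(a)=a+b\lfloor a/b\rfloor$ steps, it has eliminated the first $a$ data indices, together with the chains of the ports among them. Let $\mathbf Z^{(a)}$ be the current submatrix on the remaining data indices. We claim that

$$\mathbf Z^{(a-1)}=\begin{bmatrix}x_j&\mathbf f\\ \mathbf g&\mathbf Z'\end{bmatrix}\quad\Longrightarrow\quad\mathbf Z^{(a)}=\mathbf Z'-\mu_a\,\mathbf g\,\mathbf f\tag{3}$$

for a scalar $\mu_a$, where $j$ is the $a$-th data index. If $j$ is not a port, this holds with $\mu_a=1/u_j$.

Suppose $j$ is a port. Before step $j$, rows $j$ and $j+1$ receive identical updates. The columns of the chain, and its other rows, are unchanged. After step $j$, row $j+1$ holds $\mathbf f/(1+r_j)$ in the remaining data columns, and column $j+1$ holds $-\eta\mathbf g/u_j$ in the remaining data rows. Step $j+l$ passes both vectors to the next chain index, multiplied by $-\eta/u_{j+l}$. Thus

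$$x_{j+1}=\kappa_{j+1}-\frac{\eta\,r_j}{1+r_j},\qquad x_{j+l}=\kappa_{j+l}-\frac{\eta^2}{u_{j+l-1}}\quad(2\le l\le b),\tag{4}$$

and (3) holds with

$$\mu_a=\frac1{u_j}\left(1-\frac{\eta}{1+r_j}\sum_{l=1}^b\frac{\eta^{2l-2}}{u_{j+1}^2\cdots u_{j+l-1}^2\,u_{j+l}}\right).\tag{5}$$

The chain serves two purposes. By (4), its $b$ nested square roots depend on the single real quantity $r_j$. By (5), the rest of the elimination depends on the last of them.

### 5.2 The Galois Group

We regard all quantities as functions of $\mathbf Z$ on an open ball, which we shrink finitely often without comment. The functions that occur are semialgebraic. We may therefore assume that each is real-analytic, is either zero or nowhere zero, and is algebraic over the rational function field

$$K_0=\mathbb C(\mathbf Z,\bar{\mathbf Z})$$

(see [BCR98]). We embed the field they generate in $\mathbb U=K_0^{\rm alg}$.

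Identify sign strings of length $j$ with the vertices of depth $j$ in a binary tree. Put $K_j^\sigma=K_0(r_1^\sigma,\dots,r_j^\sigma)$, and let $L_j$ be the compositum of these fields over all $\sigma$. We omit $\sigma$ when it is fixed.

Both $x_j$ and $\bar x_j$ are given by rational expressions over $K_0$ in $r_1,\dots,r_{j-1}$, the same for all $\sigma$, and $r_j^2=x_j\bar x_j$. So $L_j/K_0$ is Galois, and its group embeds in $G_j$ by permuting the tuples $(r_1^\sigma,\dots,r_j^\sigma)$. As these tuples are real-valued, the group commutes with complex conjugation. For $y\in K_j^\sigma$, the *branch* $y^\tau$ is the image of $y$ under an automorphism taking $\sigma$ to $\tau$.

Two properties hold for as long as Algorithm 1 has not divided by zero.

**(P1)** *The entries of $\mathbf Z^{(a)}$ and their conjugates are algebraically independent over $\mathbb C$.* Indeed, $\mathbf Z^{(a)}$ differs from a trailing block of $\mathbf Z$ by a function of the first $a$ rows and columns of $\mathbf Z$.

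**(P2)** *We have $K_{e(a)}=K_{e(a)-1}(\mu_a)$ and $K_j=K_{j-1}(x_{j+1})$.* Indeed, by (3)–(5) and (P1), $x_{j+1}=\alpha+\beta/u_j$ with $\alpha,\beta\in K_{j-1}$ and $\beta\ne0$. The same is true of $\mu_a$ when $j=e(a)$. Finally, $1/u_j=r_j/(x_j(1+r_j))$ is an invertible fractional linear function of $r_j$.

**Lemma 5.** *The constants $\kappa_j$ can be chosen so that Algorithm 1 does not divide by zero for any $\sigma$, and so that for every $j\le\nu$:*

*(a) $\operatorname{Gal}(L_j/K_0)=G_j$;*

*(b) every $y\in K_j^\sigma\setminus K_{j-1}^\sigma$ has $2^j$ distinct branches.*

*Proof.* We first derive (b) from (a). Write $y=\alpha+\beta r_j$, with $\alpha,\beta\in K_{j-1}$ and $\beta\ne0$. This shows that branches at sibling vertices differ. Let the *swap at $\tau$* be the element of $G_j$ that exchanges the leaf $\tau$ with its sibling and fixes every other vertex. It moves $y^\tau$ and fixes the branches at all leaves outside this pair. So all branches differ.

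Part (a) is proved by induction in Appendix A. ∎

We fix such constants from now on.

### 5.3 What the Branches Determine

The branches of a single port value carry a constant fraction of the information in its stage.

**Lemma 6.** *Let $j$ be the port of stage $i$. Fix the signs in earlier stages, and let the $b-1$ signs preceding $j$ vary. The resulting functions $|x_j^\sigma|^2$ generate a field of transcendence degree at least $b^2/4-b/2$ over $\mathbb C$.*

*Proof.* These functions come from running Algorithm 1, with all signs, on the leading $b\times b$ block of $\mathbf Z^{((i-1)b)}$. Their transcendence degree depends only on the equations defining the $r$'s. By (P1), we may therefore replace the block by a matrix of independent variables, ranging near any point where no division by zero occurs.

Restrict the functions to the real matrices

$$\begin{bmatrix}\tfrac12\mathbf I&\boldsymbol\Upsilon&\mathbf 0\\ \mathbf 0&\tfrac12\mathbf I&\mathbf 1\\ \mathbf 1^T&\mathbf 0&1\end{bmatrix},$$

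where $\mathbf 1$ is a column of ones and $\boldsymbol\Upsilon$ is a small $\lfloor\frac{b-1}2\rfloor\times\lceil\frac{b-1}2\rceil$ matrix. The first $b-1$ pivots are $u_a=\frac12+\sigma_a$. The last diagonal entry becomes

$$1+\sum_{a,c}\frac{\boldsymbol\Upsilon_{ac}}{u_au_c},$$

with $a$ in the first block and $c$ in the second.

Each $1/u_a$ ranges independently over $\{2/3,-2\}$, so the matrices $(1/(u_au_c))_{a,c}$ span all matrices of their size. The differentials of our functions at $\boldsymbol\Upsilon=\mathbf 0$ thus span a space of dimension $\lfloor(b-1)^2/4\rfloor\ge b^2/4-b/2$. Functions with linearly independent differentials are algebraically independent. ∎

Next we show that four branches of a Schur complement nearly determine the matrix of twice the order from which it came. The number four matters: it equals the ratio of the two matrices' entry counts, so the lemma can be iterated without losing a constant factor each time.

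Fix $\sigma$. By (P2) and Lemma 5, $\mu_a\ne0$. In the notation of (3), put $\theta_a=1/\mu_a-x_j$. Then $\theta_a\in K_{e(a)}\setminus K_{e(a)-1}$, and (3) is ordinary Gaussian elimination on $\mathbf Z+\operatorname{diag}(\theta)$.

**Lemma 7.** *Suppose $ib+2\ell\le kb$. Let $\mathbf C$ be the leading $2\ell\times2\ell$ block of $\mathbf Z^{(ib)}$, let $\mathbf C'$ be the leading $\ell\times\ell$ block of $\mathbf Z^{(ib+\ell)}$, and let $\boldsymbol\Theta=\operatorname{diag}(\theta_{ib+1},\dots,\theta_{ib+\ell})$. Let $\psi_1,\dots,\psi_4\in\operatorname{Gal}(\mathbb U/K_{2ib})$ take the signs $(\sigma_{2ib+1},\sigma_{2ib+2})$ to their four possible values. Let $E$ be generated over $\mathbb C$ by the entries of all $\psi_\iota(\mathbf C')$ and $\psi_\iota(\boldsymbol\Theta)$. Then the entries of $\mathbf C$ have transcendence degree at most $12\ell$ over $E$.*

*Proof.* In characteristic zero, this transcendence degree is the dimension over $\mathbb U$ of the space of matrices $\partial\mathbf C$, where $\partial$ ranges over the derivations of $\mathbb U$ vanishing on $E$.

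Split $\mathbf C$ into $\ell\times\ell$ blocks, and put $\boldsymbol\Theta_\iota=\psi_\iota(\boldsymbol\Theta)$ and $\mathbf G_\iota=(\mathbf C_{11}+\boldsymbol\Theta_\iota)^{-1}$. Since $\psi_\iota$ fixes $\mathbf C$,

$$\psi_\iota(\mathbf C')=\mathbf C_{22}-\mathbf C_{21}\mathbf G_\iota\mathbf C_{12}.$$

Applying $\partial$ gives

$$\begin{bmatrix}-\mathbf C_{21}\mathbf G_\iota&\mathbf I\end{bmatrix}\partial\mathbf C\begin{bmatrix}-\mathbf G_\iota\mathbf C_{12}\\ \mathbf I\end{bmatrix}=\mathbf 0.$$

By (P1), $\mathbf C_{12}$ and $\mathbf C_{21}$ are invertible. Multiply on the left by $(\mathbf C_{21}\mathbf G_\iota)^{-1}$ and on the right by $(\mathbf G_\iota\mathbf C_{12})^{-1}$ to obtain

$$\begin{bmatrix}\mathbf I&\boldsymbol\Theta_\iota\end{bmatrix}\mathbf M\begin{bmatrix}\mathbf I\\ \boldsymbol\Theta_\iota\end{bmatrix}=\mathbf 0,\qquad
\mathbf M=\begin{bmatrix}-\mathbf I&\mathbf C_{11}\mathbf C_{21}^{-1}\\ \mathbf 0&\mathbf C_{21}^{-1}\end{bmatrix}\partial\mathbf C\begin{bmatrix}-\mathbf I&\mathbf 0\\ \mathbf C_{12}^{-1}\mathbf C_{11}&\mathbf C_{12}^{-1}\end{bmatrix}.$$

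The map $\partial\mathbf C\mapsto\mathbf M$ is linear, injective, and independent of $\iota$. Write $\vartheta_a^\iota$ for the $a$-th diagonal entry of $\boldsymbol\Theta_\iota$. Entry $(a,c)$ of the last equation reads

$$(\mathbf M_{11})_{ac}+\vartheta_a^\iota(\mathbf M_{21})_{ac}+\vartheta_c^\iota(\mathbf M_{12})_{ac}+\vartheta_a^\iota\vartheta_c^\iota(\mathbf M_{22})_{ac}=0\qquad(\iota=1,\dots,4).\tag{6}$$

We claim that this $4\times4$ system is nonsingular when $a\ne c$ and $a,c\ge2$. By symmetry, assume $a<c$. By Lemma 5(b), each of the quadruples $(\vartheta_a^\iota)_\iota$ and $(\vartheta_c^\iota)_\iota$ has distinct entries. The determinant of (6) then vanishes only if the two quadruples have the same cross-ratio.

Since $c\ge3$, the four branches $\vartheta_c^\iota$ belong to vertices with distinct parents. The swap at the first of these vertices moves $\vartheta_c^1$ and fixes the other seven entries of the two quadruples. Equality of the cross-ratios would express $\vartheta_c^1$ rationally in those seven entries, which is impossible. This proves the claim.

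At most $3\ell$ pairs $(a,c)$ are not covered by the claim. Hence $\mathbf M$ vanishes outside a fixed set of at most $12\ell$ positions. ∎

## 6 Upper Bounds

Both parts of Theorem 2 begin with the Cholesky factor $\mathbf R_+$ of $\mathbf A^H\mathbf A$ and the matrix $\mathbf Q_+=\mathbf A\mathbf R_+^{-1}$. They then recover $\mathbf V$ from an LU factorization, as in [BDG+15].

*Proof of Theorem 2.* (a) Gaussian elimination on a matrix with $O(k)$ block rows and columns can run as a systolic wavefront [KL79]. The $l$-th update of block $(i,j)$ takes place at step $i+j+l$. It uses that block's previous state and two blocks passed on by the owners of $(i-1,j)$ and $(i,j-1)$. There are $O(k)$ steps. In each, a processor performs $O(n^3/k^3)$ operations and exchanges $O(1)$ messages of $O(n^2/k^2)$ words. The same schedule computes products, Cholesky factors, and triangular inverses.

Compute $\mathbf R_+$ and $\mathbf Q_+$ in this way. Run Algorithm 1 on $\mathbf Q_+$ with all $\sigma_j=1$, setting $s_j=1$ if $x_j=0$, so that $|u_j|\ge1$. By the calculation in Lemma 1, the multipliers form the matrix $\mathbf V$ of a Householder QR decomposition of $\mathbf Q_+$, with R-factor $-\operatorname{diag}(s)$. Put $\mathbf R=-\operatorname{diag}(s)\mathbf R_+$, and obtain $\mathbf T$ from (1).

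(b) Let $\mathbf E$ consist of the first $n$ columns of $\mathbf I_m$, and put $\mathbf X=\mathbf E^H\mathbf Q_+$. The leading principal minors of $\mathbf X+\omega\mathbf I$ are monic polynomials in $\omega$, with at most $n^2$ roots in all. Test $n^2+1$ constants of modulus one in parallel, and select an $\omega$ that is not a root. Factor $\mathbf X+\omega\mathbf I=\mathbf L\mathbf U$, with $\mathbf L$ unit lower triangular, and put

$$\mathbf V=(\mathbf Q_++\omega\mathbf E)\mathbf U^{-1},\qquad\mathbf T=\bar\omega\,\mathbf U\mathbf L^{-H},\qquad\mathbf R=-\omega\mathbf R_+.$$

The top block of $\mathbf V$ is $\mathbf L$, and $\mathbf V^H\mathbf V=\bar\omega\mathbf U^{-H}\mathbf L+\omega\mathbf L^H\mathbf U^{-1}$, which is (1). Also $\mathbf Q\mathbf E=\mathbf E-\mathbf V\mathbf T\mathbf L^H=-\bar\omega\mathbf Q_+$, so $\mathbf Q\mathbf E\mathbf R=\mathbf A$.

Entries of inverses and LU factors are ratios of minors. Each entry of $\mathbf R_+$ is a minor divided by the square root of a product of two minors. Determinants of order at most $n$ have arithmetic circuits of polynomial size and depth $O((\log n)^2)$ [Csa76]. Give each gate its own processor, and forward each value along a binary tree. Every path then has $O((\log m)^3)$ one-word messages. ∎

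## 7 Lower Bound

Fix an algorithm as in Theorem 1, take $t_*$ and $h$ from Lemma 2, and put

$$k=4t_*,\qquad b=\lfloor n/(16t_*)\rfloor.$$

Then $\nu=2kb\le n/2$. We will derive a contradiction from

$$b\ge C\log N\qquad\text{and}\qquad h\le b^2/64,\tag{7}$$

where $C\ge264$ is a sufficiently large absolute constant.

Run the algorithm on the matrices (2). Finitely many semialgebraic sets cover the ball, one for each pair of an execution and a sign string from Lemma 1. One of them has an interior point. So we may assume that the execution and $\sigma$ are fixed. Write $K_j=K_j^\sigma$, and call $(\sigma_1,\dots,\sigma_j)$ the *true vertex* of depth $j$.

A straight-line program in $\mathbf Z,\bar{\mathbf Z}$ with $D=O(N+n^3)$ steps computes the entries of $\mathbf A$, the results of all the algorithm's operations, and $r_1,\dots,r_\nu$, each together with its conjugate. Let $\Phi$ be its field, and put

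$$\lambda=\lceil\log(PD+1)\rceil=O(\log N).$$

We choose $C$ so that (7) implies $b>3\lambda$.

Two families of subfields of $\Phi$ describe the execution.

- $F_t$ is generated over $K_0$ by the entries of $\mathbf A$, the results of all operations in rounds up to $t$, and their conjugates.
- $B_{p,t}$ is generated over $\mathbb C$ by processor $p$'s input entries, the words it receives in rounds up to $t$, and their conjugates.

For $t\le0$, these fields equal $F_0$ and $B_{p,0}$. Lemma 2 gives

$$B_{p,t}\subseteq F_{t-1},\qquad F_t\subseteq F_{t-1}B_{1,t}^{\rm alg}\cdots B_{P,t}^{\rm alg},\qquad\operatorname{trdeg}(B_{p,t}/B_{p,t-1})\le2h.\tag{8}$$

The algorithm need not find the $r_j$ in order, so we measure its progress by

$$j_t=\max\{\,j\le\nu:[F_tK_j:F_t]\le2^\lambda\,\}.$$

**Lemma 8.** *We have $j_0\le\lambda+1$ and $j_{t_*}=\nu$. If $j\ge j_t$, then $\operatorname{Gal}(\mathbb U/F_tK_j)$ induces every automorphism of the subtree below the true vertex of depth $j$.*

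*Proof.* Let $H_t$ be the image of $\operatorname{Gal}(\mathbb U/F_t)$ in $G_\nu$. By Lemma 4(a), its index is at most $[F_t:K_0]\le2^D$. The orbit under $H_t$ of the true vertex of depth $j$ has size $[F_tK_j:F_t]$.

The field $F_0$ is generated over $K_0$ by the diagonal entries of $\mathbf Y$, whose squares lie in $K_0$. So $F_0/K_0$ is abelian, and $H_0$ contains the commutator subgroup of $G_\nu$. Its orbits at depth $j$ therefore have size at least $2^{j-1}$, which gives $j_0\le\lambda+1$.

By Lemma 1, $r_j=2/\|\mathbf v_j\|^2-1=-x_j/\mathbf R_{jj}$. Since $x_j\in K_{j-1}$, either of the outputs in Theorem 1 gives $K_\nu\subseteq F_{t_*}$. Hence $j_{t_*}=\nu$.

The last assertion is trivial if $j_t=\nu$. Otherwise the orbit at depth $j_t$ has size exactly $2^\lambda\ge D+1$, because the size stays the same or doubles from one depth to the next. By Lemma 3(a), $H_t$ is full at one vertex of this orbit, and by conjugacy at all of them. It is then also full at every vertex below these. ∎

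We now select a round before which progress has been fast on every time scale. Put $i_t=\lceil j_t/(2b)\rceil$, so that $i_0\le1$ and $i_{t_*}=4t_*$. For the rest of the section, let $t\in\{0,\dots,t_*\}$ maximize $i_t-2t$, and put $J=i_t-1$.

The maximum is at least $2t_*$, so $t\ge1$ and $J-1\ge2t_*$. For $1\le q\le t$, maximality gives $i_{t-q}\le J+1-2q\le J-q$. For $t<q\le J-1$, we have $i_{t-q}=i_0\le J-q$. Hence

$$j_t>2bJ,\qquad j_{t-q}\le2b(J-q)\quad(1\le q\le J-1).\tag{9}$$

### 7.1 Base Case

By (9), round $t$ crosses the whole of stage $J$. The processors cannot do this by sharing out the square roots of its chain.

**Lemma 9.** *Let $j$ be the port of stage $J$. Then $r_j$ is algebraic over $B_{p,t}$ for some processor $p$.*

*Proof.* Put $z=r_j$, and suppose that $z$ is transcendental over every $B_{p,t}$. Let $M$ be generated over $\mathbb C(z)$ by all branches of $r_{j+1},\dots,r_{j+b}$ below the true vertex of depth $j$. By (4), $M/\mathbb C(z)$ is a finite Galois extension whose group embeds in $G_b$.

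Let $\Gamma=\operatorname{Gal}(\mathbb U/F_{t-1}K_j)$. By (9) and Lemma 8, restriction to $M$ is a surjection

$$\varphi:\Gamma\to\operatorname{Gal}(M/\mathbb C(z))=G_b.$$

By (8), $\Gamma$ fixes $B_{p,t}$ pointwise, so it acts on $B_{p,t}^{\rm alg}$. The kernel $\Gamma_p$ of this action is normal in $\Gamma$. The fixed field of $\varphi(\Gamma_p)$ in $M$ lies in $\Phi B_{p,t}^{\rm alg}$, so $\varphi(\Gamma_p)$ has index at most $2^D$ by Lemma 4(b). Therefore $H=\bigcap_p\varphi(\Gamma_p)$ has index at most $2^{PD}$, and Lemma 3(a) gives

$$\operatorname{dl}(H)\ge b-\lambda>2\lambda.$$

Now put $\Gamma_*=\bigcap_p\Gamma_p$. By (8), this group fixes $F_t$. Since $j+b=2bJ<j_t$, the orbit under $\Gamma_*$ of the true vertex of depth $j+b$ has size at most $2^\lambda$. The group $\varphi(\Gamma_*)$ is normal in $G_b$, so all its orbits on the leaves have the same size. Lemma 3(b) gives $\operatorname{dl}(\varphi(\Gamma_*))\le\lambda$.

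For normal subgroups $\Gamma',\Gamma''$ of $\Gamma$, we have

$$[\varphi(\Gamma'),\varphi(\Gamma'')]=\varphi([\Gamma',\Gamma''])\subseteq\varphi(\Gamma'\cap\Gamma'').$$

By induction on $d$, the $d$-th derived subgroup of $H$ lies in the image of the intersection of any $2^d$ or fewer of the $\Gamma_p$. Since $P\le2^\lambda$, the $\lambda$-th derived subgroup lies in $\varphi(\Gamma_*)$. Thus $\operatorname{dl}(H)\le2\lambda$, a contradiction. ∎

Fix this processor $p$. For $1\le q\le J-1$, let $\mathbf C_q$ be the leading $qb\times qb$ block of $\mathbf Z^{((J-q)b)}$. This is the part of the matrix that belongs to stages $J-q+1,\dots,J$, just before they are eliminated. Define

$$\Delta(q)=\operatorname{trdeg}\big(B_{p,t-q+1}(\mathbf C_q,\bar{\mathbf C}_q)\,/\,B_{p,t-q+1}\big).$$

Of the $2q^2b^2$ independent quantities in $\mathbf C_q$ and $\bar{\mathbf C}_q$, this is the number that $p$ still lacks in round $t-q+1$.

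By (9) and Lemma 8, automorphisms fixing $F_{t-1}K_{2b(J-1)}$ realize every choice of signs in stage $J$. They fix $B_{p,t}$. By Lemma 9, all the functions in Lemma 6, with $i=J$, are therefore algebraic over $B_{p,t}$. They are also algebraic over $\mathbb C(\mathbf C_1,\bar{\mathbf C}_1)$. Hence

$$\Delta(1)\le2b^2-b^2/4+b/2.\tag{10}$$

### 7.2 Inductive Case

**Lemma 10.** *If $2q\le J-1$, then $\Delta(2q)\le4\Delta(q)+8qh+32qb$.*

*Proof.* We apply Lemma 7 with $i=J-2q$ and $\ell=qb$, so that $\mathbf C=\mathbf C_{2q}$ and $\mathbf C'=\mathbf C_q$. Put $B=B_{p,t-2q+1}$, which lies in $F_{t-2q}$. By (9) and Lemma 8, we can choose $\psi_1,\dots,\psi_4$ to fix $F_{t-2q}$, and hence $B$.

By (8), $B_{p,t-q+1}$ has transcendence degree at most $2qh$ over $B$. So the entries of $\mathbf C',\bar{\mathbf C}',\boldsymbol\Theta,\bar{\boldsymbol\Theta}$ have transcendence degree at most

$$\Delta(q)+2qh+2qb$$

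over $B$. The same bound holds for each of their four images under the $\psi_\iota$.

By Lemma 7, the entries of $\mathbf C$ have transcendence degree at most $12qb$ over the field generated by these images. So do the entries of $\bar{\mathbf C}$, because the $\psi_\iota$ commute with conjugation on $L_\nu$. Altogether,

$$\Delta(2q)\le4\big(\Delta(q)+2qh+2qb\big)+24qb.\qquad∎$$

### 7.3 Concluding the Analysis

*Proof of Theorem 1.* Assume (7), and let $q$ be the power of two with $t_*<q\le2t_*$. Then $q\le J-1$. For each power of two $q'<q$, Lemma 10 gives

$$\frac{\Delta(2q')}{(2q')^2}\le\frac{\Delta(q')}{q'^2}+\frac{2h+8b}{q'}.$$

Sum these inequalities, and use (10), $h\le b^2/64$, and $b\ge264$:

$$\frac{\Delta(q)}{q^2}\le2b^2-\frac{b^2}4+\frac b2+4h+16b\le2b^2-\frac{b^2}8.$$

Since $q>t$, we have $B_{p,t-q+1}=B_{p,0}$. By (P1) and $b\ge n/(32t_*)$,

$$\operatorname{trdeg}(B_{p,0}/\mathbb C)\ge2q^2b^2-\Delta(q)\ge\frac{q^2b^2}8>2^{-13}n^2.$$

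But $B_{p,0}$ is generated by at most $2^{-14}n^2$ nonconstant entries and their conjugates. So (7) is false.

If $b<C\log N$, then $n/(16t_*)<C\log N+1$, and so $Sn\log N=\Omega(n^2)$. Otherwise $b\ge264$ and $h>b^2/64$. Then $W/S>b^2/128$ and $b\ge n/(96S)$, and so $WS=\Omega(n^2)$. ∎

## 8 Discussion

### 8.1 Comparison With Known Algorithms

Put $\zeta=(nP/m)^\delta$, with $\delta\in[1/2,2/3]$. Theorem 1 of [BDGJK18] gives 3D-CAQR-EG the costs in the first row below.

| | # words | # messages |
|:--|:-:|:-:|
| 3D-CAQR-EG | $O(n^2/\zeta)$ | $O(\zeta(\log P)^2)$ |
| any algorithm covered by Theorem 1, with $N\le2^{\sqrt n}$ | if $O(n^2/\zeta)$ | then $\Omega(\zeta)$ |

To obtain the second row, note that the hypotheses of that theorem imply $P^{1+\delta}=O(m^\delta n^{1-\delta})$, that is, $\zeta P=O(n)$. Since $\zeta\le P$, we get $\zeta=O(\sqrt n)$. Hence $n\log N=O(n^2/\zeta)$, and Theorem 1 gives the claim. The row-cyclic distribution of 3D-CAQR-EG meets our hypothesis once $\min(n,P)\ge2^{15}$.

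Tiskin [Tis07] obtained a similar tradeoff in BSP by pairwise elimination. That algorithm returns a different representation, so Theorem 1 applies to it only after conversion to Householder form.

### 8.2 Earlier Lower Bounds

The closest result is that of Solomonik, Carson, Knight, and Demmel [SCKD16], who prove $WS=\Omega(n^2)$ for the dependence graph of classical Cholesky factorization. Their bound concerns schedules of prescribed operations. The QR bounds surveyed in [BCD+14] likewise make assumptions on how the arithmetic is organized. We know of no earlier bound of order $n^2$ on $WS$ for a QR problem that leaves the choice of formulas to the algorithm.

Leoncini, Manzini, and Margara [LMM99] proved that Householder's method is P-complete. That is conditional evidence against polylogarithmic depth, and it does not quantify communication.

In the Boolean massively parallel model with polynomial local memory, superconstant round bounds for problems in P would separate P from NC¹ [RVW18]. Our bound has no such consequence, since it concerns exact algebraic functions. Chung, Ho, and Sun [CHS20] obtain strong round bounds relative to a random oracle. They rerun a machine with alternative oracle answers, which resembles our use of alternative branches.

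Measuring communication by differentials and field extensions goes back to Abelson [Abe80] and to Luo and Tsitsiklis [LT93]. See [BDH+26] for recent work. Lemma 5 is in the spirit of Odoni's theorem on the Galois groups of generic iterates [Odo85]. The number of parameters needed to define a field extension is the essential dimension of Buhler and Reichstein [BR97]. Farb and Wolfson [FW25] study whether an accessory extension of bounded degree can reduce that number to one. Lemma 9 faces a related difficulty, for a compositum of many extensions.

### 8.3 Limitations and Extensions

Theorem 1 does not prove the conjecture of [BDGJK18] for every output format. By Theorem 2(b), no such statement holds when polynomially many processors are available.

Our proof needs complex inputs, since for real inputs $s_j=\pm1$ and the tower collapses. It does not cover LAPACK's complex convention, which uses non-Hermitian factors to make the diagonal of $\mathbf R$ real [Leh96]. It also says nothing about approximate computation.

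We use correctness only on the matrices (2). These form a set of measure zero, so algorithms that are correct only on almost all inputs are not covered. The columns that matter in (2) are already orthonormal, so the cost we have identified comes from passing from an orthonormal basis to reflections.

Finally, $N$ enters only through the processor count and the degree bound of Lemma 4. We do not know whether the term $n\log N$ can be removed.

## Appendix A: Proof of Lemma 5

We prove (a) by induction on $j$, choosing $\kappa_j$ when $j$ is a chain index. Assume the lemma for smaller indices. For $\sigma\in\{\pm1\}^{j-1}$, write $x_j^\sigma=\mathbf X_{jj}+c^\sigma$. Then $L_j$ is obtained from $L_{j-1}$ by adjoining square roots of

$$\rho^\sigma=(\mathbf X_{jj}+c^\sigma)(\bar{\mathbf X}_{jj}+\bar c^\sigma).$$

If $j=1$, there is a single $c^\sigma$, equal to zero. If $j>1$, the $c^\sigma$ are distinct and nonconstant, by (P2) and the lemma for $j-1$.

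It suffices to find, for each $\sigma$, a discrete valuation of $L_{j-1}$ that takes the value one on $\rho^\sigma$ and zero on every other $\rho^\tau$. The $2^{j-1}$ radicands are then nonzero and multiplicatively independent modulo squares. Kummer theory gives $[L_j:L_{j-1}]=2^{2^{j-1}}$. Hence $[L_j:K_0]=|G_j|$, which proves (a). Moreover $r_j^\sigma\notin L_{j-1}$, so neither $r_j^\sigma$ nor $u_j^\sigma=s_j^\sigma(1+r_j^\sigma)$ is zero.

**Data indices.** Here $\xi=\mathbf X_{jj}$ is a variable, on which neither the earlier $r$'s nor the $c^\sigma$ depend. Thus $L_{j-1}=L'(\xi,\bar\xi)$ is a rational function field over a field $L'$ containing all $c^\sigma$ and $\bar c^\sigma$. Use the valuation given by the prime $\xi+c^\sigma$ of $L'[\xi,\bar\xi]$.

**Chain indices.** Here $j>1$, and neither $L_{j-1}$ nor the $c^\sigma$ depend on $\kappa_j$ or on later constants. Choose a smooth irreducible complex affine variety $\mathcal Y$ with function field $L_{j-1}$. After shrinking $\mathcal Y$, we may assume that all $c^\sigma$ and $\bar c^\sigma$ are regular. We may also assume that the differentials $dc^\sigma$ and the differences $c^\sigma-c^\tau$, for $\sigma\ne\tau$, vanish nowhere.

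For each $\sigma$, let $\mathcal O_\sigma$ be the set of pairs $(\kappa,\kappa')\in\mathbb C^2$ for which some point of $\mathcal Y$ satisfies

$$c^\sigma=-\kappa\qquad\text{and}\qquad\bar c^\tau\ne-\kappa'\ \text{ for all }\tau.$$

This set is constructible, by Chevalley's theorem. Since $c^\sigma$ is nonconstant, for all but finitely many $\kappa$ it contains $(\kappa,\kappa')$ for all but finitely many $\kappa'$. It is therefore dense, and so contains a nonempty Zariski-open set.

The pairs $(\kappa,\bar\kappa)$ with $|\kappa|<\eta$ are Zariski dense in $\mathbb C^2$. Choose $\kappa_j$ so that $|\kappa_j|<\eta$ and $(\kappa_j,\bar\kappa_j)$ lies in every $\mathcal O_\sigma$.

Given $\sigma$, take a point of $\mathcal Y$ that witnesses this membership. The function $\kappa_j+c^\sigma$ vanishes to order one along the component of its zero set through that point. The functions $\kappa_j+c^\tau$, for $\tau\ne\sigma$, and $\bar\kappa_j+\bar c^\tau$, for all $\tau$, are nonzero at the point. The order of vanishing along this component is the required valuation. ∎
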